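\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{Conditional Collapse by Design:\\ Exact Low-Rank Weight-Space Ablations at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
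\maketitle

\begin{abstract}
Projecting a few directions out of a network's weights can force two inputs
that it used to separate onto one output. Khemais characterized this
\emph{conditional collapse} for one input pair, one given set of deleted
directions and a binary readout, in a model where components do not interact.
We ask which collapses can be produced in the edited network itself.

First, for a continuous residual network of any depth, any set of editable
components and any finite family of pairs, we determine how closely a low-rank
ablation can approach a prescribed output. The least error lies between
$(-\mu-\varepsilon)_+$ and $(-\mu+\varepsilon+\tau)_+$. Here $\mu$ is an
explicit margin computed from the unedited network, $\varepsilon$ is the
interaction magnitude, and $\tau$ is an explicit term that vanishes for wide
components. Both bounds are attained. When $\mu\ge\varepsilon+\tau$ the true
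network collapses \emph{exactly}, although its components interact. For a
binary readout one direction per component suffices, and we give a threshold
above which the surviving branch can be chosen separately for every pair.
Second, we give an \emph{if and only if} criterion, with no error term and no
restriction on width or depth, for an activation patch to be reproduced by a
weight-space ablation, and we find the least rank that does so. The earlier
collapse criterion is recovered at width one. The proofs combine matrix
spectral factorization with a fixed-point argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to test whether a component carries a behavior is to project a
direction out of its output matrix and run the edited network
\cite{arditi2024}. If the behavior is a conditional, the edit may leave a
network that takes the same branch whatever the condition.

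Khemais \cite{khemais1} studies this effect on a \emph{matched pair}
$(x_A,x_B)$, two inputs whose scalar readouts satisfy $g_A>0>g_B$. In his
idealized model, deleting a set $S$ of directions subtracts their contribution
$q_S(x)$ from the readout and changes nothing else. His collapse theorem
states that both readouts become $\bar s=\frac12(g_A+g_B)$ exactly when
\begin{equation}
\label{eq:source}
q_S(x_A)+q_S(x_B)=0
\qquad\text{and}\qquad
q_S(x_A)-q_S(x_B)=g_A-g_B .
\end{equation}
The surviving branch, or \emph{polarity}, is then the sign of $\bar s$.

This tests an edit that has already been chosen. Whether an edit can be
designed to realize a target outcome, and in particular a chosen polarity, is
listed as open in \cite{khemais1}. The criterion also ignores the response of
later components to the edit. It transfers to the true network up to an
interaction error, which is bounded in \cite{khemais1} for the block feeding
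the readout. For edits in several layers the error is decomposed, but not
bounded, in \cite{khemais2}.

We address both limitations by treating the ablated directions as unknowns.
There are three results.

\paragraph{Conditional collapse (Section~\ref{sec:collapse}).} Fix finitely
many inputs, a readout with $c$ coordinates, and a target output $T$, for
instance one that is constant on each matched pair. Let $e(T)$ be the least
distance from $T$ achieved by the true network when at most $c$ directions are
removed from each editable component, as specified in
Section~\ref{sec:model}. Then
\[
\bigl(-\mu(T)-\varepsilon\bigr)_+\;\le\;e(T)\;\le\;
\bigl(-\mu(T)+\varepsilon+\tau\bigr)_+ .
\]
The components may lie in any layers. When $\varepsilon=\tau=0$, the target is
attainable if and only if $\mu(T)\ge0$. In general, an interaction no larger
than $\mu(T)-\tau$ causes no error at all, because it can be absorbed into the
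choice of directions.

\paragraph{Patching--ablation equivalence (Section~\ref{sec:patch}).} We
characterize the matrices $D$ of the form $BPA$, with $B,A$ given and $P$ an
orthogonal projector, by a positivity and rank condition on the unit circle.
The least rank of $P$ is $\rank D$, and the set of such $D$ is convex exactly
when $\rank A+\rank B$ does not exceed the dimension on which $P$ acts. This
decides which multi-layer activation patches are weight-space ablations.

\paragraph{Interaction across layers (Section~\ref{sec:interaction}).} For
pre-normalized transformers, $\varepsilon$ has an elementary closed-form bound
that is a sum over layers. The hypothesis of the first result therefore has a
sufficient form that involves only the weights and the unedited activations.

\medskip
Section~\ref{sec:example} works through a small example. The paper contains no
experiments, and Section~\ref{sec:discussion} states what the theorems leave
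undecided.

\section{Related Work}
\label{sec:related}

\paragraph{Collapse and interaction.} Matched pairs, removed mass, polarity
and the comparison between idealized and true readouts are taken from
\cite{khemais1}. Its sequel \cite{khemais2} gives an integral identity for the
interaction of two layers, a one-layer attention Jacobian bound and a
curvature constant. Downstream compensation for an ablation was documented in
\cite{mcgrath2023}, and joint ablation effects are expanded into interactions
of all orders in \cite{gong2026}. Dang and Ngo \cite{dang2026} study failures
of directional ablation at the last layer.

\paragraph{From activation edits to weight edits.} Several methods implement a
desired change of activations by a low-rank additive weight update
\cite{meng2022,sun2026,yin2026}. Those updates need not be projections, and
the requirement that the edit be a projection is the source of the difficulty
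here. Makelov, Lange and Nanda \cite{makelov2023} show that patching along the
sum of a causally disconnected direction and a dormant one can create an
effect absent from the original computation, and they relate such patches to
rank-one edits. Remark~\ref{rem:bisector} and Corollary~\ref{cor:rankone}
exhibit their mechanism for ablations.

\paragraph{Mathematical tools.} Relaxing projectors to their convex hull is
used for concept erasure in \cite{ravfogel2022}. That spare dimensions can
restore convexity is familiar from dilation theory \cite{halmos1950} and from
real numerical ranges \cite{brickman1961}. The passage from an inequality on
the circle to a factorization is in the spirit of Ando's theorem on the
numerical radius \cite{ando1973}. We use the matrix Fej\'er--Riesz theorem
\cite{rosenblatt1958,ephremidze2007}, and our fixed-point step is the standard
proof of the Hartman--Stampacchia variational inequality \cite{hartman1966}.

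\paragraph{What is new here.} To our knowledge, the new results are (i) the
sharp bounds on attainable outputs, with exact collapse and control of
polarity in the true network (Theorem~\ref{thm:collapse} and
Corollary~\ref{cor:polarity}); (ii) the continuous choice of low-rank
projectors on which they rest (Lemma~\ref{lem:selection}); and (iii) the
characterization of the effects of an ablation at every width and rank
(Theorems~\ref{thm:circle} and~\ref{thm:patch}).

\section{Problem Formulation}
\label{sec:problem}

A network consists of sublayers $l=1,\dots,L$, each containing finitely many
\emph{components}, such as attention heads or an MLP. On an input $x$, the
residual stream $F_l$ has $d$ rows and one column per token, and
\begin{equation}
\label{eq:net}
F_l=F_{l-1}+\sum_{j\text{ in sublayer }l}W_j\,a_j(F_{l-1}),
\qquad W_j\in\R^{d\times h_j}.
\end{equation}
We call $a_j$ the activation of component $j$ and $h_j$ its width. The output
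is $\psi f+b\in\R^c$, where $f$ is the last column of $F_L$ and
$\psi\in\R^{c\times d}$. A \emph{binary readout} is the case $c=1$, with the
sign of the output as the decision.

\begin{assumption}[Continuity]
\label{ass:cont}
Every map $a_j$ is continuous.
\end{assumption}

This is our only standing assumption. Choose any components as editable and
number them $1,\dots,k$. An \emph{ablation} is a tuple $P=(P_1,\dots,P_k)$ of
orthogonal projectors, acting by $W_i\mapsto W_i(I-P_i)$. An edit
$W_i\mapsto(I-Q_i)W_i$ on the stream side is included: regard $W_ia_i$ as the
activation and $I_d$ as the output matrix.

Fix $n$ inputs, called \emph{probes}. Let $s(P)\in\R^{c\times n}$ collect the
outputs of the edited network on the probes, with every activation recomputed,
and let $G:=s(0)$. By Assumption~\ref{ass:cont}, $s$ is continuous.

\begin{definition}[Targets and collapse]
An ablation $P$ \emph{attains} a target $T\in\R^{c\times n}$ if $s(P)=T$. It
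\emph{collapses} a pair of probes if the two corresponding columns of $s(P)$
are equal. For a binary readout, the sign of their common value is the
\emph{polarity} of the collapse.
\end{definition}

One target can prescribe the collapse of several pairs. It can also require
other probes to be unaffected, by agreeing with $G$ in their columns.

Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean or Frobenius
inner product and norm, $t_+:=\max(t,0)$, and $\T$ is the complex unit circle.
We write $\sym M:=\frac12(M+M^\top)$, and $\tr_+M$ for the sum of the positive
eigenvalues of a symmetric matrix $M$.

\section{The Idealized Model and Its Margin}
\label{sec:model}

\subsection{Removed Mass and Interaction}

Let $A_i\in\R^{h_i\times n}$ collect the activations of component $i$ at the
last token of each probe in the unedited network. Put $B_i:=\psi W_i$ and
$r_i:=\rank B_i\le c$. We use two compact sets,
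\[
\cP:=\{\text{ablations }P:\ \rank P_i\le r_i\text{ for all }i\},
\qquad
\cX:=\{(X_1,\dots,X_k):\ 0\preceq X_i\preceq I_{h_i}\},
\]
where the $X_i$ are real symmetric. The set $\cX$ is convex and contains all
ablations. For a binary readout, a member of $\cP$ removes at most one
direction from each component. Define the \emph{removed mass} $q$, the
\emph{interaction} $\Delta$ and the \emph{interaction magnitude} $\varepsilon$
by
\begin{equation}
\label{eq:delta}
q(X):=\sum_{i=1}^kB_iX_iA_i,
\qquad
s(P)=G-q(P)+\Delta(P),
\qquad
\varepsilon:=\max_{P\in\cP}\|\Delta(P)\|.
\end{equation}
The idealized model of \cite{khemais1} is the case $\Delta\equiv0$.

\subsection{Width}

Component $i$ is \emph{wide} if $\rank A_i+r_i\le h_i$. This holds whenever
$n+c\le h_i$, so for one pair and a binary readout, width $3$ is enough. In
general, let $A_i'$ be obtained from $A_i$ by projecting out $r_i$ orthonormal
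eigenvectors of $A_iA_i^\top$ with the smallest eigenvalues. Then
$\rank A_i'+r_i\le h_i$, and we define the \emph{width defect}
\[
\tau:=\sum_{i=1}^k\|B_i\|_{\op}\|A_i-A_i'\|
\;\le\;\sum_{i=1}^k\sqrt{r_i/h_i}\;\|B_i\|_{\op}\|A_i\| .
\]
It vanishes exactly when all editable components are wide.

\subsection{The Margin of a Target}

\begin{definition}[Margin]
For $Z,T\in\R^{c\times n}$, set
\[
\sigma(Z):=\sum_{i=1}^k\tr_+\sym\bigl(B_i^\top ZA_i^\top\bigr),
\qquad
\mu(T):=\min_{\|Z\|=1}\bigl[\sigma(Z)-\ip{Z}{G-T}\bigr].
\]
We call $\mu(T)$ the \emph{margin} of $T$. An ablation $P\in\cP$ is
\emph{$Z$-extremal} if $\ip{Z}{q(P)}=\sigma(Z)$.
\end{definition}

Both $\mu$ and $\tau$ depend only on the weights and the unedited forward
passes.

\begin{lemma}[Support function]
\label{lem:support}
We have $\sigma(Z)=\max_{X\in\cX}\ip{Z}{q(X)}$, and the maximum is attained in
$\cP$. The margin is concave and $1$-Lipschitz, and $\mu(T)\ge0$ if and only
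if $G-T\in q(\cX)$.
\end{lemma}

\begin{proof}
With $M_i:=\sym(B_i^\top ZA_i^\top)$ we have
$\ip{Z}{B_iX_iA_i}=\tr(X_iM_i)$. In an orthonormal eigenbasis of $M_i$, the
diagonal entries of $X_i$ lie in $[0,1]$. The trace is therefore at most
$\tr_+M_i$, with equality for the projector onto the span of the eigenvectors
with positive eigenvalue. The quadratic form of $M_i$ vanishes on $\ker B_i$,
so this span meets $\ker B_i$ trivially and has dimension at most $r_i$. The
margin is a minimum of $1$-Lipschitz affine functions. The last claim is the
separation theorem for the compact convex set $q(\cX)$.
\end{proof}

For a binary readout, write $w_i:=B_i^\top$ and view $Z$ as a vector in
$\R^n$. The nonzero eigenvalues of $\sym(wa^\top)$ are the nonzero numbers
among $\frac12(\ip wa\pm\|w\|\|a\|)$, so
\begin{equation}
\label{eq:binary}
\sigma(Z)=\frac12\sum_{i=1}^k\bigl(\ip{w_i}{A_iZ}+\|w_i\|\,\|A_iZ\|\bigr).
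\end{equation}

\section{Conditional Collapse}
\label{sec:collapse}

Changing an ablation to compensate for the interaction changes the interaction
too, so exact collapse is a fixed-point problem. Brouwer's theorem applies to
$\cX$, whose members are generally not projectors. We therefore first show
that a member of $\cX$ can be replaced, continuously, by a low-rank ablation
with almost the same removed mass.

\subsection{A continuous choice of projectors}

\begin{fact}[Matrix Fej\'er--Riesz theorem
\cite{rosenblatt1958,ephremidze2007}]
\label{fact:fr}
Let $H(z)=H_{-1}z^{-1}+H_0+H_1z$ be a square matrix function that is Hermitian
positive definite on $\T$. There is a square complex matrix polynomial
$K(z)=K_0+zK_1$ such that $H=K^*K$ on $\T$ and $\det K(z)\ne0$ for $|z|<1$. It
is unique up to a constant unitary factor on the left.
\end{fact}

The version with $H=KK^*$ stated in \cite{ephremidze2007} gives this one by
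transposition. We need real coefficients, continuity and a rank-deficient
form. These are standard refinements, and we include their proofs.

\begin{lemma}[Real factorization]
\label{lem:factor}
Let $H(z)=M+zN+\bar zN^\top$, with $M,N\in\R^{p\times p}$ and $M$ symmetric.
Consider the identity
\begin{equation}
\label{eq:factor}
H(z)=(K_0+zK_1)^*(K_0+zK_1)\qquad(z\in\T).
\end{equation}
\begin{enumerate}
\item[(a)] On the set of $(M,N)$ for which $H\succ0$ on $\T$, there is a
continuous choice of real $p\times p$ solutions with $K_0$ invertible and
$K_0+K_1=H(1)^{1/2}$.
\item[(b)] If $H\succeq0$ and $\rank H\le\rho$ on $\T$, there is a real
solution with $\rho$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Every solution satisfies $K_0^*K_0+K_1^*K_1=M$, which bounds its coefficients.

(a) By Fact~\ref{fact:fr} and polar decomposition, exactly one square factor
$K$ has $\det K\ne0$ in the open disc and $K(1)=H(1)^{1/2}$. The polynomial
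$\overline{K(\bar z)}$ has the same properties, so $K$ has real coefficients.
Also $K_0=K(0)$ is invertible.

For continuity, let $H_\nu\to H$ within the stated set. The normalized factors
of $H_\nu$ are bounded. Any limit point $\widetilde K$ factors $H$ and has
$\widetilde K(1)=H(1)^{1/2}$. Its determinant is thus not identically zero,
and by Hurwitz's theorem it has no zero in the open disc. Uniqueness gives
$\widetilde K=K$.

(b) Apply (a) to $H+tI$ and let $t\downarrow0$ along a subsequence. This shows
that the compact set of real $p\times p$ solutions is nonempty. Choose one
maximizing $\|K_0\|$, and let $p':=\rank K_0$. After multiplying $K_0$ and
$K_1$ on the left by an orthogonal matrix, we may assume that all rows of
$K_0$ after the first $p'$ vanish.

If one of these zero rows faced a nonzero row of $K_1$, exchanging the two
would preserve \eqref{eq:factor} and increase $\|K_0\|$. So these rows vanish
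in both matrices, and we delete them. Now $K_0$ has full row rank. If $p'>0$,
some $p'\times p'$ minor of $K_0+zK_1$ is a nonzero polynomial, so
$\rank H(z)=p'$ for some $z\in\T$. Hence $p'\le\rho$, and we pad with zero
rows.
\end{proof}

\begin{lemma}[Orthogonal splitting]
\label{lem:split}
Let $Y_0,Y_1$ be real matrices such that $(Y_0+zY_1)^*(Y_0+zY_1)$ is constant
on $\T$. Then the orthogonal projector onto $\ran Y_0$ maps $Y_0+Y_1$ to
$Y_0$.
\end{lemma}

\begin{proof}
The coefficient of $z$ is $Y_0^\top Y_1$, and it must vanish.
\end{proof}

\begin{lemma}[Continuous selection]
\label{lem:selection}
Let $B\in\R^{c\times h}$ have rank $r$, and let $A\in\R^{h\times n}$ satisfy
$\rank A+r\le h$. For every $\eta>0$ there is a continuous map $\pi$ from
$\{X:0\preceq X\preceq I_h\}$ to the orthogonal projectors of rank $r$ such
that $\|B\pi(X)A-BXA\|\le\eta$ for all $X$.
\end{lemma}

\begin{proof}
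Assume $r\ge1$, since otherwise $\pi=0$ works. Write $B=CU^\top$ with
$U\in\R^{h\times r}$, and let $\Pi$ be the orthogonal projector onto $\ran A$.
By hypothesis there is $J_0\in\R^{h\times r}$ with $J_0^\top J_0=I$ and
$\Pi J_0=0$. For $0<t<\frac12$ put
\[
U_t:=U+tJ_0,\qquad X_t:=(1-2t)X+tI .
\]
The matrix $J_0^\top(I-\Pi)U_t=J_0^\top U+tI$ is invertible for all
sufficiently small $t>0$. Fix such a $t$. Then $(I-\Pi)U_t$ has rank $r$, and
its polar decomposition is $(I-\Pi)U_t=J\Gamma$ with $\Gamma\succ0$,
$J^\top J=I$ and $\Pi J=0$. Neither $J$ nor $\Gamma$ depends on $X$.

Set $R_z:=X_t+z(I-X_t)$ and
\[
H_X(z):=U_t^\top U_t-(\Pi R_zU_t)^*(\Pi R_zU_t).
\]
At $z=1$ this equals $\Gamma^2\succ0$. For $z\in\T\setminus\{1\}$, the matrix
$R_z$ is normal with eigenvalues $\lambda+z(1-\lambda)$, where $0<\lambda<1$.
Thus $\|R_z\|_{\op}<1$, and $H_X(z)\succ0$ because $U_t$ is injective.
Lemma~\ref{lem:factor}(a) gives a factor $K_0+zK_1$ of $H_X$, continuous in
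$X$, with $K_0$ invertible and $K_0+K_1=\Gamma$. Define
\[
Y_0:=\Pi X_tU_t+JK_0,\qquad Y_1:=\Pi(I-X_t)U_t+JK_1 .
\]
Then $Y_0+Y_1=U_t$. Since $\Pi J=0$, we also have
$(Y_0+zY_1)^*(Y_0+zY_1)=U_t^\top U_t$ on $\T$.

The identity $J^\top Y_0=K_0$ shows that $Y_0$ has rank $r$. Hence
$\pi(X):=Y_0(Y_0^\top Y_0)^{-1}Y_0^\top$ is a projector of rank $r$ that
depends continuously on $X$. Lemma~\ref{lem:split} gives $\pi(X)U_t=Y_0$, and
so
\[
U_t^\top\pi(X)A=Y_0^\top A=U_t^\top X_tA .
\]
It follows that
\[
B\bigl(\pi(X)-X\bigr)A
=C\bigl[(U-U_t)^\top(\pi(X)-X)+U_t^\top(X_t-X)\bigr]A .
\]
This is $O(t)$ uniformly in $X$. Taking $t$ small enough finishes the proof.
\end{proof}

\subsection{The collapse theorem}

\begin{theorem}[Conditional collapse at any depth]
\label{thm:collapse}
For every network satisfying Assumption~\ref{ass:cont}, every choice of
editable components and probes, and every target $T$, the least error
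$e(T):=\min_{P\in\cP}\|s(P)-T\|$ satisfies
\begin{equation}
\label{eq:main}
\bigl(-\mu(T)-\varepsilon\bigr)_+\;\le\;e(T)\;\le\;
\bigl(-\mu(T)+\varepsilon+\tau\bigr)_+ .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\mu(T)\ge\varepsilon+\tau$, some $P\in\cP$ attains $T$ exactly.
If $\mu(T)<-\varepsilon$, none does.
\item[(b)] If $\Delta\equiv0$ and $\tau=0$, then $e(T)=(-\mu(T))_+$, and no
ablation of higher rank has smaller error. In particular, $T$ is attainable if
and only if $\mu(T)\ge0$.
\item[(c)] Suppose $\tau=0$ and $\ip{Z}{s(P)-T}\le0$ for every $Z\ne0$ and
every $Z$-extremal $P$. Then some $P\in\cP$ attains $T$ exactly, whatever the
value of $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $Z$ be a unit matrix at which the minimum defining
$\mu(T)$ is attained. For an ablation $P$ of any rank, \eqref{eq:delta} and
Lemma~\ref{lem:support} give
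\begin{equation}
\label{eq:lower}
\|s(P)-T\|\ge\ip{Z}{G-T}-\ip{Z}{q(P)}+\ip{Z}{\Delta(P)}
\ge-\mu(T)-\|\Delta(P)\| .
\end{equation}

\emph{The fixed point.} Let $q'(X):=\sum_iB_iX_iA_i'$. We claim that there is
$P\in\cP$ whose own error $Z:=s(P)-T$ satisfies
\begin{equation}
\label{eq:vi}
\ip{Z}{q'(X)}\le\ip{Z}{q'(P)}\qquad\text{for all }X\in\cX .
\end{equation}
Fix $\eta>0$. Applying Lemma~\ref{lem:selection} to each pair $(B_i,A_i')$
with tolerance $\eta/k$ gives a continuous $\pi:\cX\to\cP$ with
$\|q'(\pi(X))-q'(X)\|\le\eta$. Let $(q')^*$ be the adjoint of $q'$ on the
Euclidean space of tuples of symmetric matrices, and let
$\operatorname{pr}$ be the nearest-point map onto $\cX$. The map
\[
X\longmapsto\operatorname{pr}\Bigl(X+(q')^*\bigl(s(\pi(X))-T\bigr)\Bigr)
\]
is continuous from $\cX$ to itself. By Brouwer's theorem it has a fixed point
$X_\eta$. Put $P_\eta:=\pi(X_\eta)$ and $Z_\eta:=s(P_\eta)-T$. The
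nearest-point property says that $\ip{(q')^*Z_\eta}{X-X_\eta}\le0$ for all
$X\in\cX$. Hence
\[
\ip{Z_\eta}{q'(X)}\le\ip{Z_\eta}{q'(X_\eta)}
\le\ip{Z_\eta}{q'(P_\eta)}+\eta\|Z_\eta\| .
\]
As $\cP$ is compact, $P_\eta\to P\in\cP$ along some sequence $\eta\to0$.
Continuity of $s$ gives $Z_\eta\to Z$, and \eqref{eq:vi} follows.

\emph{Upper bound.} Take $P$ and $Z$ from the claim, and let $P^\circ$ be
$Z$-extremal. Then
\begin{equation}
\label{eq:near}
\sigma(Z)-\ip{Z}{q(P)}
=\ip{Z}{q'(P^\circ)-q'(P)}
+\sum_i\ip{Z}{B_i(P_i^\circ-P_i)(A_i-A_i')}
\le\tau\|Z\| ,
\end{equation}
by \eqref{eq:vi} and $\|P_i^\circ-P_i\|_{\op}\le1$. Since
$Z=G-T-q(P)+\Delta(P)$, we obtain
\[
\|Z\|^2\le\ip{Z}{G-T}-\sigma(Z)+\tau\|Z\|+\varepsilon\|Z\|
\le\bigl(-\mu(T)+\tau+\varepsilon\bigr)\|Z\| ,
\]
where the last step uses the positive homogeneity of $\sigma$. So either $Z=0$
or $\|Z\|\le-\mu(T)+\varepsilon+\tau$. This proves \eqref{eq:main}.

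Part (a) follows from \eqref{eq:main}, and part (b) from \eqref{eq:main} and
\eqref{eq:lower}. In part (c), \eqref{eq:near} shows that $P$ is extremal for
its own error $Z$. If $Z\ne0$, the hypothesis gives
$\|Z\|^2=\ip{Z}{s(P)-T}\le0$, a contradiction.
\end{proof}

\begin{corollary}[Choice of polarity]
\label{cor:polarity}
Let the readout be binary and let the probes form $m$ matched pairs. If
$\mu(0)>\varepsilon+\tau$, then for each of the $2^m$ assignments of
polarities, an ablation of rank at most one per component collapses all $m$
pairs exactly, with those polarities. Conversely, if every assignment is
realized in this way by a member of $\cP$, then $\mu(0)\ge-\varepsilon$.
\end{corollary}

\begin{proof}
Let $t:=(\mu(0)-\varepsilon-\tau)/\sqrt{2m}$, and let $T$ equal $t$ or $-t$ on
each pair according to the assignment. Then
$\mu(T)\ge\mu(0)-\|T\|=\varepsilon+\tau$, so Theorem~\ref{thm:collapse}(a)
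applies.

For the converse, the vectors of collapsed values include one point in each
open orthant of $\R^m$. No linear functional is positive on all these points,
so their convex hull contains $0$. Each corresponding target has margin at
least $-\varepsilon$, and $\mu$ is concave.
\end{proof}

\begin{corollary}[All collapses of one pair]
\label{cor:pair}
Consider one matched pair and a binary readout, with $\Delta\equiv0$ and all
$h_i\ge3$. For $\theta\in\R$ let $a_i^\theta:=A_i(\theta,1-\theta)^\top$ and
$g^\theta:=\theta g_A+(1-\theta)g_B$. The pair can be collapsed to the value
$t$ if and only if
\[
\Bigl|\,g^\theta-t-\frac12\sum_i\ip{w_i}{a_i^\theta}\Bigr|
\le\frac12\sum_i\|w_i\|\,\|a_i^\theta\|
\qquad\text{for all }\theta\in\R ,
\]
and then rank one per component suffices.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:collapse}(b) and \eqref{eq:binary} with
$Z=\pm(\theta,1-\theta)$. Positive multiples of these vectors are dense in
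$\R^2$.
\end{proof}

\begin{corollary}[Partial self-repair]
\label{cor:repair}
Let $\tau=0$ and $\kappa>0$. Suppose that $\ip{Z}{G-s(P)}\ge\kappa\sigma(Z)$
for all $Z\ne0$ and all $Z$-extremal $P$. Then every target in
$G-\kappa\,q(\cX)$ is attained exactly by a member of $\cP$.
\end{corollary}

\begin{proof}
For $T=G-\kappa q(X)$ and $Z$-extremal $P$,
$\ip{Z}{s(P)-T}=\kappa\ip{Z}{q(X)}-\ip{Z}{G-s(P)}\le0$. Apply
Theorem~\ref{thm:collapse}(c).
\end{proof}

Thus a network that undoes at most $90\%$ of the intended effect of each
extremal ablation can still be steered exactly over the whole idealized range,
scaled by $\frac1{10}$. The interaction in directions orthogonal to $Z$ is
unrestricted.

\begin{remark}[The extremal ablations are explicit]
\label{rem:bisector}
Let $c=1$, and suppose that each $A_i$ has independent columns and
$w_i\notin\ran A_i$. Then $\tau=0$, and for $Z\ne0$ the unique $Z$-extremal
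ablation removes from component $i$ the direction
\[
\frac{w_i}{\|w_i\|}+\frac{A_iZ}{\|A_iZ\|},
\]
which is the eigenvector of $\sym(w_i(A_iZ)^\top)$ with positive eigenvalue.
For one pair, the hypothesis of Theorem~\ref{thm:collapse}(c) therefore
concerns forward passes along a single explicit circle of ablations.
\end{remark}

\begin{remark}[Other readouts]
The proof of Theorem~\ref{thm:collapse} uses only the continuity of $s$. It
remains valid with a final normalization, and with any other matrices in place
of $\psi W_i$, such as averaged downstream Jacobians, provided the quantities
of Section~\ref{sec:model} are defined from those matrices.
\end{remark}

\subsection{Sharpness}

\begin{proposition}[The bounds are attained]
\label{prop:sharp}
For each $\varepsilon\in[0,1]$ and each of the two inequalities in
\eqref{eq:main}, there is a network with one matched pair, $\tau=0$ and
interaction magnitude $\varepsilon$ for which that inequality is an equality
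for every $T$. The coefficient of $\tau$ cannot be lowered, and the rank $c$
cannot be lowered in Theorem~\ref{thm:collapse}(b).
\end{proposition}

\begin{proof}
Take one token, $d=2$, $\psi=(1,1)$ and $b=0$, and write the stream as
$(f_1,f_2)$. The two probes start at $(\pm g,0)$ with $g>0$. The editable
component has activation $(0,\,1+f_1/g,\,1-f_1/g)^\top$ and output matrix
$e_2e_1^\top\in\R^{2\times3}$. A second, unedited sublayer adds $-\lambda f_2$
to $f_2$, where $|\lambda|\le1$.

Removing a unit direction $u$ gives $q=2u_1(u_2,u_3)$, which ranges over the
closed unit disc, and $s=G-(1-\lambda)q$. Hence $\varepsilon=|\lambda|$,
$\tau=0$, $\mu(T)=1-\|G-T\|$ and
\[
e(T)=\bigl(\|G-T\|-1+\lambda\bigr)_+=\bigl(-\mu(T)+\lambda\bigr)_+ .
\]
The choices $\lambda=\pm\varepsilon$ give the two equalities.

For $\tau$, take one probe and a network with a single component of width one,
with $A_1=B_1=1$. Then $q\in\{0,1\}$, $\varepsilon=0$ and $\tau=1$. At
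$T=G-\frac12$ we have $\mu(T)=\frac12$ and $e(T)=\frac12=-\mu(T)+\tau$.

For the rank, take a single component of width $2c$ with
$B_1=A_1^\top=(I_c\ \ 0)$. The target $G-I_c$ is attainable, and
$B_1P_1A_1=I_c$ forces $\rank P_1\ge c$.
\end{proof}

\section{Patching--Ablation Equivalence}
\label{sec:patch}

We now characterize the effect of an ablation with no error term and no
condition on width.

\subsection{What one projector can remove}

\begin{definition}[Admissible removal]
\label{def:adm}
Let $B\in\R^{c\times h}$, $A\in\R^{h\times n}$ and $D\in\R^{c\times n}$. With
$B^+$ the Moore--Penrose inverse, put
\[
E_0:=B^+D,\qquad E_1:=B^+(BA-D),\qquad
H_D(z):=A^\top A-(E_0+zE_1)^*(E_0+zE_1).
\]
We call $D$ \emph{admissible} for $(B,A)$ if $\ran D\subseteq\ran B$ and
\[
H_D(z)\succeq0,\qquad\rank H_D(z)\le\dim\ker B
\qquad\text{for every }z\in\T .
\]
\end{definition}

\begin{theorem}[Realizable removals]
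\label{thm:circle}
There is an orthogonal projector $P$ with $BPA=D$ if and only if $D$ is
admissible for $(B,A)$. In that case the least possible rank of $P$ is
$\rank D$.
\end{theorem}

\begin{proof}
Let $\Pi:=B^+B$, and let the columns of $J$ be an orthonormal basis of
$\ker B$, so that $\Pi+JJ^\top=I$.

($\Rightarrow$) The range condition is clear. For $z\in\T$ the matrix
$R_z:=P+z(I-P)$ is unitary, and $E_0+zE_1=\Pi R_zA$. Hence
$H_D(z)=(J^\top R_zA)^*(J^\top R_zA)$, which is positive semidefinite of rank
at most $\dim\ker B$.

($\Leftarrow$) By Lemma~\ref{lem:factor}(b), $H_D$ has a real factor
$K_0+zK_1$ with $\dim\ker B$ rows. Since $E_0+E_1=\Pi A$, evaluation at $z=1$
shows that $K_0+K_1$ and $J^\top A$ have the same Gram matrix. They have the
same size, so they differ by an orthogonal factor on the left. Absorbing it
into $K_0$ and $K_1$, we may assume $K_0+K_1=J^\top A$.

Put $Y_0:=E_0+JK_0$ and $Y_1:=E_1+JK_1$. Then $Y_0+Y_1=A$. As
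$J^\top E_0=J^\top E_1=0$, we have $(Y_0+zY_1)^*(Y_0+zY_1)=A^\top A$ on $\T$.
By Lemma~\ref{lem:split}, the projector $P$ onto $\ran Y_0$ satisfies
$PA=Y_0$. Thus $BPA=BB^+D=D$.

\emph{Rank.} Every solution has $\rank P\ge\rank D$. Given a solution $P$, let
$P'$ be the projector onto $\ran(PA)$. Since this space lies in $\ran P$, we
have $P'A=P'PA=PA$. Also $\ran(BP')=\ran(BPA)=\ran D$. Let $P''$ be the
projector onto $\ran(P'B^\top)$. In the same way $P''B^\top=P'B^\top$, so
$BP''A=BP'A=D$, and $\rank P''=\rank(BP')=\rank D$.
\end{proof}

\begin{remark}
Nonreal $z$ are needed although all the data are real. Let $B=(I_2\ \ 0)$,
$A=(\frac45I_2\ \ \frac35I_2)^\top$ and $D=\frac25(I_2+\Omega)$, where
$\Omega$ is a rotation by a right angle. Then $H_D(\pm1)=\frac9{25}I_2$. But
$A^\top A=I_2$ and $\|E_0+\mathrm iE_1\|_{\op}=4\sqrt2/5>1$, so $D$ is not
admissible.
\end{remark}

\begin{corollary}[The width threshold]
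\label{cor:convex}
The set of matrices $BPA$, as $P$ ranges over the orthogonal projectors, is
convex if and only if $\rank A+\rank B\le h$. It then equals
$\{BXA:0\preceq X\preceq I\}$.
\end{corollary}

\begin{proof}
Assume the inequality, and let $D=BXA$ with $0\preceq X\preceq I$. For
$z\in\T$ the matrix $R_z:=X+z(I-X)$ is a contraction. So
$H_D(z)=A^\top(I-R_z^*B^+BR_z)A$ is positive semidefinite, with rank at most
$\rank A\le\dim\ker B$. Theorem~\ref{thm:circle} gives the stated equality,
and hence convexity.

Conversely, the set contains $0$ and $BA$. If it is convex, then
$BPA=\frac12BA$ for some $P$. The orthogonal matrix $I-2P$ then maps $\ran A$
into $\ker B$, which gives the inequality.
\end{proof}

\begin{corollary}[Collapse at every width and rank]
\label{cor:allwidth}
Suppose $\Delta\equiv0$, and fix integers $\rho_i\ge0$. An ablation with
$\rank P_i\le\rho_i$ for all $i$ attains $T$ if and only if its removals
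$D_i=B_iP_iA_i$ satisfy $\sum_iD_i=G-T$. Such an ablation exists if and only
if $G-T$ is a sum of matrices $D_i$ admissible for $(B_i,A_i)$ with
$\rank D_i\le\rho_i$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:delta} with Theorem~\ref{thm:circle}.
\end{proof}

\begin{remark}[Width one]
\label{rem:widthone}
The fixed directions of \cite{khemais1} are components with $h_i=1$. Then
$P_i\in\{0,1\}$, and an ablation is a subset $S$. For one pair, a binary
readout and $T=(\bar s,\bar s)$, the equation $\sum_iD_i=G-T$ reads
$q_S(x_A)=-q_S(x_B)=\frac12(g_A-g_B)$, which is \eqref{eq:source}.

At this width the existence question is NP-hard. Given positive integers
$n_1,\dots,n_k,N$, take $B_i=1$, $A_i=(n_i,-n_i)$ and
$G=(\frac12+N,\frac12-N)$. Then $S$ collapses the pair exactly when
$\sum_{i\in S}n_i=N$, which is the subset-sum problem. For wide components
with free directions, Lemma~\ref{lem:support} and
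Theorem~\ref{thm:collapse}(b) turn the same question into convex feasibility.
\end{remark}

\subsection{Which patches are ablations}

Let $N$ be the total number of token positions in the probes. A \emph{patch}
is a tuple of matrices $D_i\in\R^{d\times N}$. In the patched run, $D_i$ is
subtracted from what component $i$ writes to the stream, and later sublayers
are recomputed. Replacing activations by those of a donor input and adding
steering vectors are both of this form. Let
$\widehat A_i\in\R^{h_i\times N}$ be the activation that component $i$ computes
from its input stream in the patched run. An ablation \emph{reproduces} the
patch if every component writes the same matrix in the two runs.

\begin{theorem}[Patching--ablation equivalence]
\label{thm:patch}
A patch is reproduced by an ablation if and only if each $D_i$ is admissible
for $(W_i,\widehat A_i)$. The least ranks are $\rank P_i=\rank D_i$, and they
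are achieved simultaneously. Consequently, the true network attains a target
under an ablation of ranks at most $\rho_i$ if and only if it does so under
such an admissible patch with $\rank D_i\le\rho_i$.
\end{theorem}

\begin{proof}
If $P$ reproduces the patch, the two runs have the same streams and hence the
same activations. Thus $D_i=W_iP_i\widehat A_i$. By Theorem~\ref{thm:circle},
$D_i$ is admissible and $\rank P_i\ge\rank D_i$.

Conversely, use that theorem to choose $P_i$ of rank $\rank D_i$ with
$W_iP_i\widehat A_i=D_i$. Suppose the two runs agree before sublayer $l$. An
editable component $i$ of that sublayer then computes $\widehat A_i$ in both,
and writes $W_i(I-P_i)\widehat A_i=W_i\widehat A_i-D_i$ in both. The other
components also agree, so the runs agree after sublayer $l$, and induction
applies.

For the last statement, note that any ablation reproduces the patch formed by
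the terms it removes in its own run.
\end{proof}

For a steering vector $v$ applied with strength $t_j$ at position $j$, the
criterion becomes a single inequality.

\begin{corollary}[Rank-one patches]
\label{cor:rankone}
Patch one component by $D=vt^\top\ne0$. Suppose the rows of its output matrix
$W$ and the columns of its activation matrix $\widehat A$ are jointly linearly
independent. Let $\xi$ and $\zeta$ be the solutions of least norm of
\[
W\xi=v,\quad\widehat A^\top\xi=0,
\qquad\qquad
W\zeta=0,\quad\widehat A^\top\zeta=t .
\]
The patch is reproduced by an ablation if and only if
$\|\xi\|\,\|\zeta\|+\ip\xi\zeta\le\frac12$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:patch} it suffices to consider $P=uu^\top$ with $\|u\|=1$.
The equation $(Wu)(\widehat A^\top u)^\top=vt^\top$ says that $Wu=\lambda v$
and $\widehat A^\top u=t/\lambda$ for some $\lambda\ne0$. The least-norm
solution of this linear system is $u_\lambda=\lambda\xi+\zeta/\lambda$. As
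$\lambda$ varies, $\|u_\lambda\|^2$ takes exactly the values in
$[\,2\|\xi\|\|\zeta\|+2\ip\xi\zeta,\infty)$. If this interval contains $1$,
take the corresponding $u_\lambda$. Otherwise every solution has norm greater
than $1$.
\end{proof}

\section{Interaction across Layers}
\label{sec:interaction}

Extend the notation $A_j,B_j$ to all components, with $P_j=0$ for those that
are not editable. Let $A_j(P)$ be the counterpart of $A_j$ in the edited
network. Let $\mathcal D$ be the set of components in sublayers strictly after
the first sublayer containing an editable component.

\begin{proposition}[An additive bound in depth]
\label{prop:depth}
For every ablation $P$,
\[
\Delta(P)=\sum_{j\in\mathcal D}B_j(I-P_j)\bigl(A_j(P)-A_j\bigr).
\]
In particular $\Delta\equiv0$ if only the last sublayer is editable. If each
column of $a_j$ always has norm at most $C_j$, then
\[
\varepsilon\le2\sqrt n\sum_{j\in\mathcal D}\|B_j\|_{\op}\,C_j .
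\]
\end{proposition}

\begin{proof}
Summing \eqref{eq:net} gives $s(P)=G_0+\sum_jB_j(I-P_j)A_j(P)$, where $G_0$
depends only on the initial streams and the readout. The same expression with
$A_j$ in place of $A_j(P)$ equals $G-q(P)$. Subtract, and note that
$A_j(P)=A_j$ for $j\notin\mathcal D$. The bound follows from
$\|I-P_j\|_{\op}\le1$ and $\|A_j(P)-A_j\|\le2\sqrt n\,C_j$.
\end{proof}

In a bias-free pre-normalized transformer the $C_j$ are explicit. As in
\cite{khemais2}, the output of an RMSNorm with scale $\gamma$ has norm at most
$\nu:=\sqrt d\,\|\gamma\|_\infty$. A head's activation is a convex combination
of value vectors, so we may take $C_j=\nu\|W_V\|_{\op}$. For a SwiGLU
activation $\operatorname{SiLU}(W_{\mathrm{gate}}y)\odot W_{\mathrm{up}}y$,
the inequality $|\operatorname{SiLU}(t)|\le|t|$ allows
$C_j=\nu^2\|W_{\mathrm{gate}}\|_{\op}\|W_{\mathrm{up}}\|_{\op}$.

\begin{remark}[Limits]
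This bound contains no product of Jacobians, but it is crude. It does not
shrink with the size of the edit, so it is not the perturbative estimate sought
in \cite{khemais2}. It certifies $\mu\ge\varepsilon+\tau$ only when the first
editable sublayer is strong compared with the later ones.
Theorem~\ref{thm:collapse}(c) and Theorem~\ref{thm:patch} do not depend on it.
\end{remark}

\section{An Illustrative Example}
\label{sec:example}

Take a binary readout and one editable component of width three, with
\[
w=(3,0,4)^\top,\qquad a(x_A)=(1,1,0)^\top,\qquad a(x_B)=(-1,1,0)^\top .
\]
Suppose the rest of the unedited network contributes $1$ to both outputs, so
that $G=(4,-2)$ and $\bar s=1$. Here $\tau=0$, and \eqref{eq:binary} gives
\[
\mu(t,t)=\frac5{\sqrt2}-\sqrt{2(t-1)^2+\frac92}\, .
\]

\paragraph{Without interaction.} Removing $e_1$ satisfies \eqref{eq:source}
and collapses the pair to $1$. No subset of the coordinate directions gives
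any other collapse. By Theorem~\ref{thm:collapse}(b), however, the attainable
collapse values fill the interval $[-1,3]$. For example, removing the
direction $(3,2,2)$ gives $q=(5,-1)$ and output $(-1,-1)$, an exact collapse
whose polarity is opposite to the sign of $\bar s$.

\paragraph{With interaction.} Now let the component be followed by any number
of continuous sublayers, with the same $G$ and with $\varepsilon\le\frac12$.
For $t\in[-\frac12,\frac52]$ we have $\mu(t,t)\ge5/\sqrt2-3>\frac12$. Each of
these values is therefore attained exactly, on both inputs of the true
network, by removing one direction.

\section{Discussion}
\label{sec:discussion}

\paragraph{What is established.} In the idealized model, the attainable
outputs are characterized for every width, rank, readout dimension and number
of pairs. In the true network, Theorem~\ref{thm:collapse} decides attainability
within $\cP$ for every target whose margin lies outside
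$[-\varepsilon,\varepsilon+\tau)$, and Proposition~\ref{prop:sharp} shows that
none of the coefficients in this range can be reduced.
Theorem~\ref{thm:patch} is exact for all targets, but it leaves a search over
patches.

The results also limit what an observed collapse shows. In the first network
of Proposition~\ref{prop:sharp}, the editable component writes nothing on
either probe before the edit. Yet for $\lambda<1$ and small $g$, ablating it
produces exact collapses of both polarities. A collapse obtained from
directions fitted to the evaluation inputs thus need not mean that the
component carried the conditional. This is the weight-space form of the
warning in \cite{makelov2023}.

\paragraph{What remains open.} When $\Delta\not\equiv0$, the existence proof
uses Brouwer's theorem and gives no efficient algorithm. All statements concern
a finite set of probes, and we prove nothing about unseen inputs. We have not
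measured $\mu$ or $\varepsilon$ on trained networks. Since $\varepsilon$ is a
maximum over $\cP$, it may well exceed the interactions reported for particular
ablations in \cite{khemais1,khemais2}, and the one-sided condition of
Corollary~\ref{cor:repair} may be the more useful one to test.

\section{Conclusion}
\label{sec:conclusion}

When the ablated directions may be chosen, conditional collapse is governed by
a margin computed from the unedited network. If the margin covers the
interaction magnitude and the width defect, the prescribed collapse occurs
exactly in the edited network, at any depth, using one direction per component
for a binary decision. At every width, a positivity and rank condition on the
unit circle determines which activation patches are weight-space ablations.

\end{document}
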